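# Superlinear Convergence of a Two-Phase Linearly Constrained Lagrangian Algorithm under Variational Sufficiency, without Growth Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best, Bräuninger, Ritter and Robinson combined a penalty phase with Lagrangian subproblems that have only linear equality constraints. They proved that the penalty phase ends, and that convergence is quadratic, if the iterates tend to a point satisfying linear independence, strict complementarity and second order sufficiency.

We give a method of the same type which needs none of these conditions on convex programs. If the gradients are locally Lipschitz and a Kuhn–Tucker point exists, the penalty phase ends and the iterates converge to a Kuhn–Tucker point. The residual, the multipliers and the objective value converge with R-order at least 3/2 per exactly solved subproblem, with a fixed penalty parameter. No growth condition or error bound is assumed.

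For nonconvex problems, the penalty phase ends and the same rate holds for the residual and the multipliers, provided the method clusters at a Kuhn–Tucker point with locally Lipschitz gradients which satisfies Rockafellar's variational sufficient condition. Under the original hypotheses the rate is Q-quadratic.

*AMS Subject Classifications:* 90C30, 90C25, 65K05

*Key Words:* linearly constrained Lagrangian methods, degenerate problems, Bregman distance

## 1) INTRODUCTION, OUTLINE OF THE METHOD

We study a two-phase method for smooth optimization with inequality and equality constraints. It retains global convergence in the sense of cluster points (Theorem 1). Its residual is superlinearly convergent even at minimizers that are nonisolated or flat to infinite order, provided the augmented Lagrangian is locally convex (Theorem 2). At nondegenerate minimizers it converges quadratically (Theorem 3).

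Following Rosen [2], Best, Bräuninger, Ritter and Robinson [1] minimize a penalty function and then start Robinson's method [3] on an estimated active set. When a convergence test fails, they return to the penalty phase. Their main theorem states that there are finitely many returns and that the rate is R-quadratic. It assumes that the iterates converge, that the data are twice continuously differentiable near the limit, and that linear independence, strict complementarity and second order sufficiency hold there.

Later work has weakened these hypotheses in several ways. Murtagh and Saunders [4] added an augmentation term to Robinson's subproblem, and Friedlander and Saunders [5] globalized the resulting method. Its local theory was extended to unique multipliers without strict complementarity [6], and to Lipschitz gradients [7]. Other Newton-type methods converge superlinearly under second order sufficiency alone [8, 9], or under a Lipschitzian error bound [10]. Deflation treats isolated singular zeros of polynomial systems [11]. Each of these local results implies some polynomial growth away from the solutions.

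The closest results without primal growth concern the method of multipliers for convex programs [12, 13]. They give a linear rate for a fixed penalty parameter, and a superlinear rate when the parameter tends to infinity. The latter is what the second phase of [1] is designed to avoid. Exact penalty functions [14] also avoid it, but they are either nondifferentiable or have constraint gradients built into the objective. We know of no earlier superlinear rate for subproblems of Robinson's type that does not require growth.

Three observations make such a rate possible.

1. A constraint can be left in the augmented Lagrangian with a frozen multiplier, and nothing is lost if that value is part of an exact multiplier vector. Only an independent set of constraints, consisting of equations and of inequalities with positive multipliers, needs to be linearized.
2. If the augmented Lagrangian is convex for all nearby multipliers, its Bregman distance bounds the linearization error of those constraints. This distance can therefore replace the squared distance to the solution.
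3. A Bregman proximal term, with weight slightly larger than the multiplier error, absorbs the remaining error of the subproblem. We switch it on only for long steps, so it has no effect in the nondegenerate case.

Several ingredients are borrowed. The scheme of testing and returning is from [1]. Partial elimination of constraints is described in [14], and independent working sets for degenerate problems in [15]. Bregman proximal terms and the three-point identity are from [16, 17]. The comparison of Bregman distances resembles relative smoothness [18]. The convexity hypothesis is due to Rockafellar [19].

As in [1], rates are measured in exactly solved subproblems. Section 6 gives an example and lists what is not proved. A prime denotes transposition, and norms are Euclidean.

## 2) FORMULATION OF THE PROBLEM

Let $f,h_1,\dots,h_{m+q}$ be continuously differentiable on $E^n$, and consider

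$$\text{PR}:\quad \min\{f(x)\mid h_i(x)\le 0,\ i\le m;\ \ h_i(x)=0,\ m<i\le m+q\}.$$

We call PR *convex* if $f,h_1,\dots,h_m$ are convex and the other $h_i$ are affine.

Let $J(x)$ be the Jacobian of $h$. A subscript $B$ selects the rows in an index set $B$. Put $\sigma(A)=\min_{\|w\|=1}\|A'w\|$, with $\sigma(A)=\infty$ if $A$ has no rows. The map $\pi$ replaces the first $m$ components of a vector by their positive parts. The *residual* of $z=(x,u)$ is

$$r(z)=\|\nabla f(x)+J(x)'u\|+\|\pi(u+h(x))-u\|.$$

Its zeros are the Kuhn–Tucker points. Our multipliers have the opposite sign to those of [1].

The penalty function and the augmented Lagrangian are

$$P_\mu(x)=f(x)+\frac\mu2\|\pi(h(x))\|^2+\frac1{2\mu}\|x\|^2,$$

$$L_\rho(x,u)=f(x)+\frac1{2\rho}\left(\|\pi(u+\rho h(x))\|^2-\|u\|^2\right).$$

If PR is convex, then $L_\rho(\cdot,u)$ is convex for every $u$. Minimizing componentwise shows that

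$$L_\rho(x,u)=f(x)+\min\left\{u'y+\tfrac\rho2\|y\|^2 \;\middle|\; y_i\ge h_i(x),\ i\le m;\ y_i=h_i(x),\ i>m\right\}.\tag{1}$$

The minimum is attained at $y_\rho=(\pi(u+\rho h(x))-u)/\rho$. If $u=\pi(u)$ and $\rho\ge1$, then

$$\nabla_xL_\rho=\nabla f+J'(u+\rho y_\rho),\qquad \|y_\rho\|\le\|y_1\|\le\rho\|y_\rho\|.\tag{2}$$

At a Kuhn–Tucker point, $y_\rho=0$, $\nabla_xL_\rho=0$ and $L_\rho=f$.

For a differentiable function $p$ write

$$D_p(y,x)=p(y)-p(x)-\nabla p(x)'(y-x),$$

componentwise if $p$ is vector valued. Expanding the right side verifies the three-point identity

$$(\nabla p(y)-\nabla p(x))'(y-w)=D_p(w,y)+D_p(y,x)-D_p(w,x).\tag{3}$$

The second phase has two parameters $\rho,M\ge2$ and uses the numbers

$$M_j=2^jM,\qquad s_j=(4M_j)^{-4}\,2^{-(3/2)^j},\qquad \tau_j=M_js_j .$$

They satisfy

$$s_j\le\tau_j\le1,\qquad s_{j+1}\le s_j/16,\qquad s_{j+1}^2=M_j\tau_j^3.\tag{4}$$

Let $\chi(t)$ equal $0$ for $t\le1$, $(t-1)^2/2$ for $1\le t\le2$, and $t-3/2$ for $t\ge2$. Given $z_j=(x_j,u_j)$, put $\psi_j=L_\rho(\cdot,u_j)$ and

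$$\Theta_j(x)=D_{\psi_j}(x,x_j)+\frac{\tau_j^2}{2}\|x-x_j\|^2,\qquad H_j(x)=\psi_j(x)+\tau_j^2s_j\,\chi\!\left(\frac{\Theta_j(x)}{\tau_js_j}\right).$$

We call the last term the *safeguard*. Evaluating $H_j$ takes one evaluation of $f$ and $h$. The subproblem is

$$\text{SP}_j:\quad\min\{H_j(x)\mid h_B(x_j)+J_B(x_j)(x-x_j)=0\}.$$

As in [1, 3], the subproblem solver is assumed to return a nearest stationary point when one exists. Here this means a stationary point $x_{j+1}$ nearest to $x_j$, together with the vector $\lambda$ for which $\nabla H_j(x_{j+1})+J_B(x_j)'\lambda=0$.

## 3) THE ALGORITHM

**Assumption 1.** At least one of the following holds.

i) PR is convex and has a Kuhn–Tucker point.

ii) The function $f$ is bounded below, $\|\pi(h(x))\|\to\infty$ as $\|x\|\to\infty$, and the values $P_\mu(\hat x_k)$ obtained in Step 1 are bounded above by a constant $\gamma$.

Case (ii) corresponds to the setting of [1]. Its last requirement holds if PR is feasible and Step 1 finds minimizers. Assumption 1 is in force from now on.

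**Step 0:** Set $k=0$.

**Step 1:** Increase $k$ by one and set $\mu=10^k$. Compute a stationary point $\hat x_k$ of $P_\mu$. Set $\hat u_k=\mu\,\pi(h(\hat x_k))$ and $\hat z_k=(\hat x_k,\hat u_k)$. Mark all pairs $(\rho,M)\in\{2,4,\dots,2^k\}^2$ as untried.

**Step 2:** If no untried pair remains, go to Step 1. Otherwise choose one and mark it as tried.

**Step 3:** Let $I$ consist of all $i>m$ and those $i\le m$ with $(\hat u_k)_i\ge2/\rho$. Starting from $B=\emptyset$, scan $I$ in increasing order, and add $i$ to $B$ whenever $\sigma(J_{B\cup\{i\}}(\hat x_k))\ge2/\rho$. Set $j=0$ and $x_0=\hat x_k$. Let $u_0$ equal $\hat u_k$ on $I$ and zero elsewhere.

**Step 4:** If SP$_j$ has no stationary point, go to Step 2. Otherwise obtain $x_{j+1}$ and $\lambda$. Form $u_{j+1}$ by adding $\lambda$ to the components of $u_j$ in $B$. Increase $j$ by one.

**Step 5:** Go to Step 4 if all the following tests are passed, and to Step 2 otherwise.

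- (a) $r(z_j)\le s_j$, $\ \|u_j-u_{j-1}\|\le2s_{j-1}$ and $\|x_j-x_0\|\le1$.
- (b) $\sigma(J_B(x_j))\ge1/\rho$, and $(u_j)_i\ge1/\rho$ for all $i\in I$ with $i\le m$.
- (c) Each $\nabla h_i(x_j)$, $i\in I$, lies within $s_j$ of the range of $J_B(x_j)'$.

A *run* consists of Step 3 and the repetitions of Steps 4 and 5 that follow it. Either some run is infinite, or Step 1 occurs infinitely often. The *output sequence* is the sequence $\{z_j\}$ of the infinite run in the first case, and $\{\hat z_k\}$ in the second.

## 4) CONVERGENCE

The first lemma collects standard facts about the penalty phase. The second contains the inequality on which the rest of the paper depends.

**Lemma 1.** *Step 1 can always be carried out. Suppose that it occurs infinitely often.*

*i) The sequence $\{\hat x_k\}$ is bounded and its cluster points are feasible. In case (i) of Assumption 1, $\{\hat z_k\}$ is bounded.*

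*ii) Every cluster point of $\{\hat z_k\}$ is a Kuhn–Tucker point.*

*iii) If the active gradients are linearly independent at a cluster point $\bar x$ of $\{\hat x_k\}$, then $(\bar x,\bar u)$ is a cluster point of $\{\hat z_k\}$ for some $\bar u$.*

*Proof.* In both cases of Assumption 1, $P_\mu$ is coercive and so has a minimizer. Dropping the index $k$, we have

$$\nabla f(\hat x)+J(\hat x)'\hat u=-\hat x/\mu,\qquad \pi(h(\hat x))=\hat u/\mu.\tag{5}$$

In case (ii), $\|\pi(h(\hat x))\|^2\le2(\gamma-\inf f)/\mu$, which proves (i).

In case (i), let $z^*=(x^*,u^*)$ be a Kuhn–Tucker point and put $l(x,u)=f(x)+u'h(x)$. Convexity and (5) give

$$l(\hat x,\hat u)+\hat x'(\hat x-x^*)/\mu\le l(x^*,\hat u)\le f(x^*)\le l(\hat x,u^*).$$

Hence

$$\hat x'(\hat x-x^*)\le\mu(u^*-\hat u)'h(\hat x)\le(u^*-\hat u)'\hat u .$$

This says $\|\hat z\|^2\le\hat z'z^*$, so $\|\hat z\|\le\|z^*\|$. Feasibility of cluster points follows from (5).

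For $i\le m$ we have $\hat u_i\ge0$, with equality when $h_i(\hat x)<0$. Passing to the limit in (5) now gives (ii). Under linear independence, (5) forces the multipliers to converge along any subsequence with $\hat x_k\to\bar x$, which gives (iii). ∎

Fix $\rho$ and $I$, a vector $u^*$ and a number $\alpha>0$. Put $\phi=L_\rho(\cdot,u^*)$. We call an open set $X$ *admissible* if it has the following two properties.

- On $X$ we have $u_i^*+\rho h_i>\alpha$ for all $i\in I$ with $i\le m$.
- The set $X$ lies in a convex set on which $L_\rho(\cdot,u^*+\delta)$ is convex for every $\delta$ supported in $I$ with $\|\delta\|\le\alpha$.

For such $\delta$, the first property gives $L_\rho(\cdot,u^*+\delta)=\phi+\delta'h$ on $X$. The second then gives $D_\phi+\delta'D_h\ge0$ on $X\times X$. Minimizing over $\delta$, we obtain

$$\alpha\|D_{h_I}(y,x)\|\le D_\phi(y,x)\qquad(x,y\in X).\tag{6}$$

In particular, if $\|\delta\|\le\alpha\tau/2$ with $\tau\le1$, and $\psi=\phi+\delta'h$, then on $X\times X$

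$$|\delta'D_h|\le\tfrac\tau2D_\phi,\qquad\tfrac12D_\phi\le D_\psi\le2D_\phi,\qquad|\delta'D_h|\le\tau D_\psi.\tag{7}$$

If $x^*\in X$ and $(x^*,u^*)$ is a Kuhn–Tucker point, then $\nabla\phi(x^*)=0$ and $h_I(x^*)=0$. We measure progress by

$$g(x)=\nabla\phi(x)'(x-x^*)=D_\phi(x,x^*)+D_\phi(x^*,x).$$

**Lemma 2.** *Consider one execution of Step 4. Let $(x^*,u^*)$ be a Kuhn–Tucker point such that $u_j-u^*$ is supported in $B$ and $\|u_j-u^*\|\le\alpha\tau_j/2$. Suppose that $x^*,x_j,x_{j+1}$ lie in an admissible set. Then the following hold.*

*i)*
$$g(x_{j+1})\le\Big(6\tau_j+\frac2\alpha\|u_{j+1}-u^*\|\Big)g(x_j)+\big(4+\|x_j-x^*\|^2\big)\tau_j^3 .$$

*ii) If also $g(x_j)\le s_j^2$ and $\|u_{j+1}-u^*\|\le\alpha\tau_j$, then*
$$\|x_{j+1}-x^*\|\le\|x_j-x^*\|+4M_j^{-1/2}.$$

*Proof.* Omit the index $j$ and write $+$ for $j+1$. Put

$$\delta=u-u^*,\qquad \delta_+=u_+-u^*,\qquad t=\tau\chi'\big(\Theta(x_+)/(\tau s)\big)\in[0,\tau],\qquad p=\delta'h+t\psi .$$

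Since $\psi=\phi+\delta'h$, the stationarity condition of SP$_j$ reads

$$\nabla\phi(x_+)+\nabla p(x_+)-\nabla p(x)+t\tau^2(x_+-x)+J(x)'\delta_+=0.\tag{8}$$

The linearized constraints and $h_B(x^*)=0$ give

$$J_B(x)(x_+-x^*)=D_{h_B}(x^*,x).$$

Take the inner product of (8) with $x_+-x^*$ and use (3). With $R=\|x-x^*\|$ and $R_+=\|x_+-x^*\|$, the result is

$$g(x_+)+D_p(x^*,x_+)+D_p(x_+,x)+\frac{t\tau^2}{2}\big(R_+^2+\|x_+-x\|^2-R^2\big)=D_p(x^*,x)-\delta_+'D_h(x^*,x).$$

By (6) and (7),

$$D_p(x^*,x_+)\ge-\tfrac12g(x_+),\qquad D_p(x^*,x)\le3\tau g(x),\qquad|\delta_+'D_h(x^*,x)|\le\frac{\|\delta_+\|}{\alpha}g(x).$$

Also by (7), $D_p(x_+,x)\ge(t-\tau)D_\psi(x_+,x)$. This is zero if $t=\tau$. If $t<\tau$, then $\Theta(x_+)<2\tau s$, and therefore

$$D_\psi(x_+,x)\le2\tau s,\qquad\|x_+-x\|\le2M_j^{-1/2}.\tag{9}$$

In either case $D_p(x_+,x)\ge-2\tau^2s$. Consequently

$$\frac12g(x_+)+\frac{t\tau^2}{2}(R_+^2-R^2)\le\Big(3\tau+\frac{\|\delta_+\|}{\alpha}\Big)g(x)+2\tau^2s.\tag{10}$$

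Part (i) follows because $s\le\tau$ and $t\le\tau$.

For part (ii), use (9) if $t<\tau$. If $t=\tau$, then (10) gives

$$R_+^2-R^2\le\frac{8\tau s^2+4\tau^2s}{\tau^3}\le\frac{12}{M_j}.\qquad∎$$

**Theorem 1.** *Exactly one of the following occurs.*

*i) Step 1 occurs finitely often. In the last run the multipliers converge to some $u^*$, and for all $j\ge1$*
$$r(z_j)\le2^{-(3/2)^j},\qquad\|u_j-u^*\|\le2^{-(3/2)^j}.$$
*The sequence $\{z_j\}$ is bounded, and each of its cluster points is a Kuhn–Tucker point. If PR is convex, then $x_j$ converges to a solution $x^*$, and $|f(x_j)-f(x^*)|=O(2^{-(3/2)^j})$.*

*ii) Step 1 occurs infinitely often, and the conclusions of Lemma 1 hold.*

*Proof.* Suppose that a run is infinite. Test (a) and (4) show that $u_j\to u^*$ with $\|u_j-u^*\|\le3s_j$. They also show that $\{x_j\}$ is bounded and that $r(z_j)\le s_j$. Since $3s_j\le2^{-(3/2)^j}$, only the convex case remains.

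Let $x^*$ be a cluster point of $\{x_j\}$, and put $\alpha=1/(2\rho)$. The set

$$X=\{x\mid u_i^*+\rho h_i(x)>\alpha\text{ for all }i\in I,\ i\le m\}$$

is admissible. By test (b) and complementarity, it contains every cluster point of $\{x_j\}$. Hence it contains $x_j$ for large $j$.

For large $j$ we also have $3s_j\le\alpha\tau_j/2$. Since $\|x_j-x^*\|\le2$, Lemma 2(i) gives

$$g(x_{j+1})\le8\tau_jg(x_j)+8\tau_j^3 .$$

By (4), the ratios $\gamma_j=g(x_j)/s_j^2$ satisfy

$$\gamma_{j+1}\le8M_j^{-3}\gamma_j+8M_j^{-1},$$

so they tend to zero. Lemma 2(ii) therefore applies for all large $j$. The numbers $M_j^{-1/2}$ are summable and $x^*$ is a cluster point, so $x_j\to x^*$.

Finally, $0\le\phi(x_j)-f(x^*)\le g(x_j)=O(s_j^2)$. By (2), $\|y_\rho(x_j,u^*)\|\le r(x_j,u^*)=O(s_j)$. Formula (1) then gives $|\phi(x_j)-f(x_j)|=O(s_j)$. ∎

## 5) SUPERLINEAR AND QUADRATIC RATES OF CONVERGENCE

In case (i) of Theorem 1 the tests themselves enforce the rate. The task is to prove that some run passes them forever. We use the following condition on a point $\bar z=(\bar x,\bar u)$.

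**Assumption 2.** The point $\bar z$ is a Kuhn–Tucker point with these properties.

i) The gradients of $f$ and the $h_i$ are Lipschitz near $\bar x$.

ii) For every sufficiently large $\rho$, there is a convex neighborhood of $\bar x$ on which $L_\rho(\cdot,u)$ is convex for all $u$ near $\bar u$.

Part (ii) is the augmented Lagrangian form of the variational sufficient condition of [19]. We do not assume its strong version. It holds at every Kuhn–Tucker point of a convex program.

We first record a local form of a standard inequality.

**Lemma 3.** *Let $p$ be convex, with $K$-Lipschitz gradient, on a closed ball. If $x$ and $y$ lie in the concentric ball of half the radius, then*
$$\|\nabla p(y)-\nabla p(x)\|^2\le3KD_p(y,x).$$

*Proof.* Put $v=\nabla p(y)-\nabla p(x)$. The point $y-v/(2K)$ lies in the larger ball, so

$$0\le D_p\Big(y-\frac v{2K},x\Big)\le D_p(y,x)-\frac{\|v\|^2}{2K}+\frac{\|v\|^2}{8K}.\qquad∎$$

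**Lemma 4.** *Let $\bar z$ satisfy Assumption 2. There are powers of two $\rho,M$ and a neighborhood of $\bar z$ such that the run with these parameters is infinite whenever Step 3 starts from a point $\hat z$ in that neighborhood.*

*Proof.* **Choice of the index sets.** Let $I$ consist of all $i>m$ and those $i\le m$ with $\bar u_i>0$. Choose a power of two $\rho\ge2$ so large that:

- Assumption 2(ii) applies to both $\rho$ and $\rho/2$;
- $\bar u_i>2/\rho$ for $i\in I$, $i\le m$;
- $\sigma(J_S(\bar x))>2/\rho$ whenever $S\subset I$ and $J_S(\bar x)$ has independent rows.

For $\hat z$ near $\bar z$, Step 3 selects this $I$. It also selects a fixed $B\subset I$ for which the rows of $J_B(\bar x)$ form a basis of the row space of $J_I(\bar x)$.

Choose $0<\alpha\le1/(2\rho)$ and $0<\eta\le1/2$ so that the following hold on the open ball $X$ of radius $7\eta$ about $\bar x$:

- the gradients are Lipschitz and $\sigma(J_B)\ge1/\rho$;
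- $\bar u_i+\rho h_i>2\alpha$ for $i\in I$, $i\le m$;
- $L_\rho(\cdot,u)$ and $L_{\rho/2}(\cdot,u)$ are convex whenever $\|u-\bar u\|\le2\alpha$.

By the choice of $B$, there is exactly one $u^*$ which agrees with $u_0$ outside $B$ and satisfies $J(\bar x)'u^*=J(\bar x)'\bar u$. It tends to $\bar u$ as $\hat z\to\bar z$, so we may assume $\|u^*-\bar u\|\le\alpha$. Then $(\bar x,u^*)$ is a Kuhn–Tucker point and $X$ is admissible. Define $\phi$ and $g$ as in Section 4, with $x^*=\bar x$.

Below, $C$ denotes constants that do not depend on $M$, $j$ or $\hat z$.

**Quantities bounded by $g$.** We claim that

$$\|\nabla\phi(x)\|+\|J_I(x)-J_I(\bar x)\|+r(x,u^*)\le C\sqrt{g(x)}\qquad\text{if }\|x-\bar x\|\le3\eta.\tag{11}$$

For the first two terms, apply Lemma 3 to the convex functions $\phi$ and $\phi+\alpha h_i$, $i\in I$. By (6), their Bregman distances at $(x,\bar x)$ are at most $2g(x)$.

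For the third, note that the convex function $L_{\rho/2}(\cdot,u^*)$ attains its minimum $f(\bar x)$ on $X$ at $\bar x$. Inserting $y_\rho=y_\rho(x,u^*)$ into formula (1) for $\rho/2$ gives

$$\frac\rho4\|y_\rho\|^2\le\phi(x)-L_{\rho/2}(x,u^*)\le\phi(x)-\phi(\bar x)\le g(x).$$

Together with (2) and the bound on $\nabla\phi$, this proves (11).

**The induction hypothesis.** We show that, if $M$ is large and $\hat z$ is then taken close enough to $\bar z$, the following hold for all $j$:

$$g(x_j)\le s_j^2,\qquad\|u_j-u^*\|\le s_j,\qquad\|x_j-\bar x\|\le\frac\eta2+4\sum_{i<j}M_i^{-1/2}.\tag{12}$$

For any fixed $M$, (12) holds at $j=0$ when $\hat z$ is near $\bar z$. Take $M$ so large that the last bound never exceeds $\eta$ and that $s_j\le\alpha\tau_j/2$. Assume (12) for some $j$, and use the abbreviations from the proof of Lemma 2.

**Existence of the next iterate.** Let $\mathcal A$ be the feasible affine set of SP$_j$. For $y\in\mathcal A$ we have $h_B(y)=D_{h_B}(y,x)$. Thus, on $\mathcal A\cap X$,

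$$\psi(y)=\phi(y)+\delta'D_h(y,x).$$

Since $t-2\le\chi(t)\le t$ for $t\ge0$, the safeguard lies between $\tau\Theta-2\tau^2s$ and $\tau\Theta$. Using (7), we obtain for $y\in\mathcal A\cap X$

$$\phi(\bar x)+\frac{\tau^3}2\|y-x\|^2-2\tau^2s\ \le\ H_j(y)\ \le\ \phi(y)+2\tau D_\psi(y,x)+\frac{\tau^3}2\|y-x\|^2.\tag{13}$$

Let $\tilde x$ be the projection of $\bar x$ onto $\mathcal A$. By (6),

$$\|\tilde x-\bar x\|\le\rho\|D_{h_B}(\bar x,x)\|\le Cs^2 .$$

Hence $\phi(\tilde x)\le\phi(\bar x)+Cs^4$ and $D_\psi(\tilde x,x)\le2g(x)+Cs^2\le Cs^2$.

Let $y$ minimize $H_j$ over the points of $\mathcal A$ within distance $4\eta$ of $\bar x$. For large $M$ these include $\tilde x$, and (13) gives

$$\|y-x\|^2\le\|\tilde x-x\|^2+C/M_j\le4\eta^2 .$$

So $\|y-\bar x\|\le3\eta$, and $y$ is a stationary point of SP$_j$. A nearest stationary point $x_+$ therefore exists. It satisfies $\|x_+-x\|\le2\eta$ and $\|x_+-\bar x\|\le3\eta$.

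**The new errors.** By (11) and (12),

$$\|\nabla p(x_+)-\nabla p(x)\|\le C\tau\big(\sqrt{g(x_+)}+s\big).$$

The vector $\delta_+$ is supported in $B$, and $\sigma(J_B(x))\ge1/\rho$. Equation (8) therefore yields

$$\|\delta_+\|\le C\big(\sqrt{g(x_+)}+\tau^2\big).$$

Substituting this into Lemma 2(i) gives $g(x_+)\le C\tau^3+Cs^2\sqrt{g(x_+)}$. Since $s^4\le\tau^3$, it follows that

$$g(x_+)\le C\tau^3,\qquad\|\delta_+\|\le C\tau^{3/2}.\tag{14}$$

By (4), $\tau^{3/2}=M_j^{-1/2}s_{j+1}$. For large $M$, (14) thus gives the first two parts of (12) at $j+1$. Lemma 2(ii) then gives the third.

**The tests.** By (11) and (14), both $r(z_{j+1})$ and $\|J_I(x_+)-J_I(\bar x)\|$ are at most $CM_j^{-1/2}s_{j+1}$. Each row of $J_I(\bar x)$ is a fixed combination of the rows of $J_B(\bar x)$. Hence the residual test and test (c) are passed for large $M$. The rest of (a), and (b), follow from (12) and the choice of $\alpha$ and $\eta$.

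All lower bounds imposed on $M$ are independent of $j$ and $\hat z$, so the induction is complete. ∎

We can now prove the main result.

**Theorem 2.**

*i) Suppose that the output sequence has a cluster point satisfying Assumption 2. Then Step 1 occurs finitely often. The residuals and multipliers converge with R-order at least $3/2$, as in Theorem 1(i).*

*ii) Suppose that PR is convex, has locally Lipschitz gradients, and has a Kuhn–Tucker point. Then Step 1 occurs finitely often, $z_j$ converges to a Kuhn–Tucker point $(x^*,u^*)$, and*
$$r(z_j)+\|u_j-u^*\|+|f(x_j)-f(x^*)|=O\big(2^{-(3/2)^j}\big).$$
*Moreover, the functions $H_j$ of the last run are convex. On each bounded set, their gradients have a Lipschitz constant independent of $j$.*

*Proof.* i) Suppose that Step 1 occurs infinitely often. Then $\{\hat z_k\}$ has a cluster point satisfying Assumption 2. Take $\rho$, $M$ and the neighborhood from Lemma 4. There is a $k$ with $2^k\ge\max(\rho,M)$ for which $\hat z_k$ lies in this neighborhood. Step 2 selects $(\rho,M)$ before Step 1 can recur, and that run is infinite. This is a contradiction, so Theorem 1(i) applies.

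ii) If Step 1 occurred infinitely often, Lemma 1 would provide a Kuhn–Tucker cluster point of $\{\hat z_k\}$. By convexity it would satisfy Assumption 2, contrary to (i). Theorem 1(i) now gives convergence and the rate.

The function $H_j$ is convex because $\psi_j$ and $\Theta_j$ are convex and $\chi$ is convex and nondecreasing.

Take a ball containing the iterates and the given bounded set. Since $\{u_j\}$ is bounded, $\nabla\psi_j$ and $\nabla\Theta_j$ have a common Lipschitz constant $K$ on the doubled ball. On the original ball, Lemma 3 gives $\|\nabla\Theta_j\|^2\le3K\Theta_j$. The gradient of the safeguard is

$$\tau_j\,\chi'\big(\Theta_j/(\tau_js_j)\big)\,\nabla\Theta_j ,$$

and the factor $\chi'$ varies only where $\Theta_j\le2\tau_js_j$. The Lipschitz constant of this gradient is therefore at most $K\tau_j+6K\tau_j\le7K$. ∎

In either part of the theorem, a residual of at most $\varepsilon<1/2$ is reached after at most

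$$N_0+\log_{3/2}\log_2(1/\varepsilon)$$

subproblems, where $N_0$ does not depend on $\varepsilon$. Since $(3/2)^2>2$, the rate per pair of subproblems is better than R-quadratic.

It remains to show that no order is lost at the points considered in [1].

**Theorem 3.** *Suppose that the output sequence has a Kuhn–Tucker cluster point $\bar z$ near which the data are twice continuously differentiable. Suppose that linear independence, strict complementarity and second order sufficiency hold at $\bar z$. Then Step 1 occurs finitely often, and $z_j\to\bar z$ Q-quadratically.*

*Proof.* Let $c$ be the vector of constraints active at $\bar x$, and let $A$ be its Jacobian. By strict complementarity, $L_\rho$ is twice continuously differentiable near $\bar z$. Its Hessian in $x$ at $\bar z$ is the Hessian of the Lagrangian plus $\rho A(\bar x)'A(\bar x)$. Second order sufficiency makes this positive definite for large $\rho$. So Assumption 2 holds, and by Theorem 2 there is an infinite run.

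In that run, test (b) and strict complementarity show that $I$ is the active set. Test (c) and linear independence show that $B=I$. Omit the other multiplier components, which are zero, and put

$$G(x,u)=\big(\nabla f(x)+A(x)'u,\ c(x)\big).$$

The derivative of $G$ at $\bar z$ is nonsingular. Hence $G$ has a Lipschitz local inverse, and $\|z-\bar z\|\le Cr(z)$ near $\bar z$.

Let $j$ be large and $e=\|z_j-\bar z\|$ small. Then $e\le Cs_j$. If $\|y-x_j\|\le2e$, it follows that $\Theta_j(y)\le Cs_j^2<\tau_js_j$, so the safeguard vanishes near $y$. Such a $y$ is stationary for SP$_j$, with multiplier $w-u_j$, exactly when $G(y,w)=F(y,w)$, where

$$F(y,w)=\Big((A(y)-A(x_j))'(w-u_j)-\rho A(y)'D_c(y,x_j),\ \ D_c(y,x_j)\Big).$$

We have $\|F(y,w)\|\le C\|(y,w)-z_j\|^2$. For small $e$, the map $G^{-1}\circ F$ therefore sends the closed ball of radius $e$ about $\bar z$ into itself. By Brouwer's theorem it has a fixed point.

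The nearest stationary point thus satisfies $\|x_{j+1}-x_j\|\le2e$. Stationarity and test (b) give

$$\|u_{j+1}-u_j\|\le\rho\|\nabla\psi_j(x_{j+1})\|\le Ce .$$

Consequently $\|z_{j+1}-\bar z\|\le C\|F(z_{j+1})\|\le Ce^2$. The argument repeats at $j+1$. ∎

## 6) AN EXAMPLE AND CONCLUDING REMARKS

Let $\omega(t)=0$ for $t\le0$, and $\omega(t)=\int_0^t(t-v)e^{-1/v}\,dv$ for $t>0$. This function is convex, infinitely differentiable, and flat at zero. Consider

$$\min\{-x_2\mid x_2+\omega(x_1)\le0\},$$

whose multiplier is $1$. Form Robinson's equality-constrained subproblem at a point with $x_1=a>0$, using a multiplier estimate $u>0$. Its stationarity condition is

$$\omega'(x_1)=(1-1/u)\,\omega'(a).$$

If $u<1$ there is no solution, however close $(a,u)$ is to $(0,1)$. If $u>1$, the slope is multiplied by a factor of the size of the multiplier error, although the problem has no polynomial growth. The safeguard produces the effect of such an overestimate in general.

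Now add the constraints $2x_2+\omega(x_1)\le0$ and $-x_1\le0$. The origin becomes the unique solution. Linear independence, strict complementarity and every Hölder growth condition fail there, but Theorem 2(ii) applies.

The results have the following limits.

- In the degenerate case the proved order is $3/2$ per subproblem. We do not know whether order $2$ is attainable with subproblems of this kind.
- No rate is asserted for $x_j$ without growth. In the convex case, any Hölder error bound in terms of objective error and infeasibility transfers the R-order $3/2$ to the distance from the solution set.
- For nonconvex problems outside Theorem 3, we prove that the cluster points of the last run are Kuhn–Tucker points, but not that $x_j$ converges. The test of [1] forces convergence of an infinite run by demanding geometrically decreasing steps, which we do not require.
- Without strict complementarity, second order sufficiency need not imply Assumption 2. The results of [6, 8, 9] are therefore not special cases of ours.
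- We give no bound on $N_0$ or on the work within a subproblem, and we report no numerical experiments.
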